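# Do Transformers Need Linear Depth to Parse?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2023) built a transformer that runs the Inside-Outside algorithm for a probabilistic context-free grammar (PCFG) with $N$ non-terminals on sentences of length up to $L$. It has $N$ heads, $2NL+1$ embedding dimensions and $2L-1$ layers. Later constructions reach smaller depth either for restricted grammars or for recognition with $O(L^6)$ padding tokens. Two questions remain: (a) Is linear depth necessary at linear width? (b) How much depth does extra width save?

For every PCFG and $L\ge N$, we compute all inside and outside probabilities exactly with $N$ heads, $O(NL)$ dimensions and $O(N^{1/3}L^{2/3})$ layers. For a fixed grammar, one head suffices. More generally, $H\ge N$ heads and $O(HL)$ dimensions give depth $O((N^2L^2/H)^{1/3}+\log L)$. At a cost of $L^{o(1)}$ in depth, the result extends to ordinary ReLU attention and, to any accuracy, to softmax attention.

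## 1 Introduction

When text comes from a PCFG, the best prediction of a masked word is given by the Inside-Outside algorithm (Baker, 1979). Zhao et al. (2023) used this fact to explain why masked language models encode syntax, and they exhibited transformers that run the algorithm. Their models spend one layer on each span length in each of two passes, so the depth is about twice the sentence length. They left its reduction open.

Subsequent work lowers the depth by changing the problem. Nandakumar et al. (2026) and Zhou et al. (2026) treat grammars with shallow parse trees. Jerad et al. (2026) treat all grammars with logarithmic depth, but they decide membership only and append $O(L^6)$ tokens. A general PCFG has parse trees of linear height, and its table of probabilities already fills a constant fraction of a linear-width model.

> *(Qs 1): Can a transformer of linear width compute all inside and outside probabilities of every PCFG in sublinear depth?*

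Classical parallel parsers save time by storing much larger tables, which suggests a second question.

> *(Qs 2): At what rate can width be exchanged for depth, without extra tokens?*

### 1.1 This paper

We answer Qs 1 positively and give a tradeoff for Qs 2 (Theorem 3.1). With the attention module and head count of Zhao et al., and their width up to an absolute constant, the depth falls from $2L-1$ to $O(N^{1/3}L^{2/3})$. Multiplying the width and head count by $t^3$ divides this bound by $t$, until it reaches $O(\log L)$.

| Construction | Output | Positions | Heads | Dimensions | Layers |
|---|---|---|---|---|---|
| Zhao et al. (2023), Thm. 3.2 | all probabilities | $L$ | $N$ | $2NL+1$ | $2L-1$ |
| Jerad et al. (2026), fixed grammar | membership | $O(L^6)$ | $O(1)$ | $O(1)$ | $O(\log L)$ |
| Theorem 3.1 | all probabilities | $L$ | $N$ | $O(NL)$ | $O(N^{1/3}L^{2/3})$ |
| Theorem 3.1 | all probabilities | $L$ | $1$ | $O(NL)$ | $O(N^{4/3}L^{2/3})$ |
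| Theorem 3.1 | all probabilities | $L$ | $N^2L^2$ | $O(N^2L^3)$ | $O(\log L)$ |

*Table 1: Constructions for arbitrary grammars. For a fixed grammar, the last row stores $O(L^4)$ numbers per layer, against $O(L^6)$ in the second. The second row has length-independent weights and logarithmic precision, which the others do not.*

The saving persists for more common attention modules (Theorem 3.2), and it carries over to optimal masked-word prediction (Section 3.2). Among models that work for every lexicon, the narrow end of the tradeoff has optimal width and the wide end has optimal depth, up to constants (Section 3.3).

## 2 Preliminaries

### 2.1 Attention

We use the encoder of Zhao et al. (2023). Position $i\le L$ holds an embedding $e_i\in\mathbb R^d$, and head $h$ has matrices $Q_h,K_h,V_h\in\mathbb R^{d\times d}$. A layer performs
$$e_i\leftarrow e_i+\sum_h\sum_j a^h_{ij}V_he_j .$$
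They consider two kinds of scores, *relative* and *hard* attention:
$$a^h_{ij}=\mathrm{ReLU}(K_he_j+p_{j-i}-b_{j-i})^\top Q_he_i, \tag{1}$$
$$a^h_{ij}=\mathrm{ReLU}\big((K_he_j)^\top Q_he_i\big). \tag{2}$$
Here $p_t$ is a vector, and the scalar $b_t$ is subtracted from every coordinate. *Softmax* attention replaces the ReLU in (2) by a softmax over $j$.

As in their work, arithmetic is exact, there is no normalization, and weights may depend on the grammar and on $L$. Our models have no feed-forward modules unless we say so. This restriction matters: at linear width one position can collect the whole sentence, so an unrestricted feed-forward module would make the problem trivial.

### 2.2 PCFG and parsing

A PCFG has $N\ge2$ non-terminals. In-terminals, including Root, have rules $A\to BC$, and pre-terminals have rules $A\to w$. Absent rules have probability zero.

A sentence $w_1\dots w_m$ with $m\le L$ is completed with blanks to $L$ positions (Appendix B removes the blanks). The *lexical vector* $x_i\in[0,1]^N$ has entries $x_i(A)=\Pr[A\to w_i]$ and is zero at blanks. Let $f_i=\mathbb 1[i\le m]$. The initial embedding at $i$ consists of $x_i$, $f_i$, $1-f_i$, the one-hot vector of $i$, and zeros. One-hot positions are also used in Theorem 3.1 of Zhao et al.

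An *item* is a triple $u=(A,i,j)$ with $1\le i\le j\le L$. Its span is $[i,j]$ and its length is $|u|=j-i+1$. Let $r$ be the indicator of the item $(\mathrm{Root},1,m)$. The inside probabilities are $\alpha(A,i,i)=x_i(A)$ and, for $i<j$,
$$\alpha(A,i,j)=\sum_{B,C}\sum_{k=i}^{j-1}\Pr[A\to BC]\,\alpha(B,i,k)\,\alpha(C,k+1,j). \tag{3}$$
The outside probabilities are
$$\begin{aligned}\beta(A,i,j)=r(A,i,j)&+\sum_{B,C}\sum_{k<i}\Pr[B\to CA]\,\alpha(C,k,i-1)\,\beta(B,k,j)\\&+\sum_{B,C}\sum_{k>j}\Pr[B\to AC]\,\beta(B,i,k)\,\alpha(C,j+1,k).\end{aligned}\tag{4}$$
Both vanish when $j>m$. A model *computes the chart* if, on every sentence of length at most $L$, its final embedding at each $i$ holds all $\alpha(A,i,j)$ and $\beta(A,i,j)$ in prescribed coordinates.

### 2.3 Matrix programs

A *matrix program* transforms a list of non-negative reals, its *state*, by a fixed sequence of steps of two kinds.

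- In a *copy step*, each entry of the new state is a prescribed entry of the old state or a prescribed non-negative constant.
- In a *product step*, the state is read as a list of pairs of matrices of prescribed shapes, and each pair is replaced by its product.

The *memory* is the largest length of a state. An entry can be carried through a product step by multiplying it by $1$. Hence programs can run side by side, and their memories add up to a constant factor.

Constants in $O(\cdot)$ are absolute, except in Appendix B.

## 3 Parsing using Shallow Transformers

Section 3.1 gives the constructions, Section 3.2 applies them to masked language modeling, and Section 3.3 gives lower bounds.

### 3.1 Transformers can compute the chart in sublinear depth

**Theorem 3.1 (Relative attention).** *Take any PCFG with $N$ non-terminals and any integers $L,H\ge N$. Some model with attention (1) computes the chart with $H$ heads per layer, $O(HL)$ embedding dimensions and*
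$$O\!\left(\Big(\frac{N^2L^2}{H}\Big)^{1/3}+\log L\right)$$
*layers. Another computes it with one head per layer, $O(NL)$ dimensions and $O(N^{4/3}L^{2/3})$ layers.*

*Proof sketch.* The full proof is in Appendices A.1 and A.2. Divide the span lengths into bands of width $\Delta$. Above the first band, at most one child of an item lies in the item's own band. The inside recursion on a band is therefore a linear system, and its coefficients involve only spans shorter than $\Delta$. The outside recursion is the transposed system. Given the inverse of the system, a whole band takes a constant number of steps.

One inverse occupies $O(N^2L\Delta^3)$ numbers. Storing all the inverses would take too much room, and computing each when it is needed would cost a factor $\log\Delta$ in depth. We instead build them in a pipeline whose stages grow geometrically in size. This gives a matrix program with $O(L/\Delta+\log\Delta)$ steps, whose memory is $O(HL^2)$ when $\Delta^3\le HL/N^2$.

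Each step involves many small products and an irregular rearrangement of the state. Since $H$ heads have only $HL^2$ scores, a constant fraction of the scores must do useful work. A linear positional bias lets every coordinate of a key choose its own interval of queries. With this device, one head multiplies any collection of square matrices that tile its score matrix, and four rounds of heads perform any rearrangement. Each step then costs $O(1)$ layers. ∎

Module (1) applies its ReLU before the inner product, which is unusual. The exponents do not depend on this feature.

**Theorem 3.2 (Hard and softmax attention).** *Both statements of Theorem 3.1 hold for attention (2), with the depth multiplied by $2^{O(\sqrt{\log L})}$. For every $\varepsilon>0$, these bounds also hold for softmax attention with one-hidden-layer ReLU feed-forward modules of $O(d)$ units, if each chart entry may have additive error $\varepsilon$. The bounds do not depend on $\varepsilon$.*

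The proof is in Appendix A.3. It places the small products according to a set without three-term arithmetic progressions, which keeps them from interfering. For a fixed grammar, it yields a one-head softmax transformer of width $O(L)$ and depth $L^{2/3+o(1)}$.

### 3.2 Masked language modeling in sublinear depth

Our layers depend only on the binary rules, and they evaluate (3) and (4) for arbitrary lexical vectors in $[0,1]^N$. The link to masked language modeling found by Zhao et al. (2023, Theorem 3.3) therefore applies.

**Corollary 3.3.** *Draw a sentence from the PCFG conditioned on length at most $L$, and mask a set of positions that is independent of the words given the length. The models of Theorem 3.1, followed by a linear map and normalization to sum one, give the exact conditional distribution of each masked word. They therefore attain the minimum cross-entropy loss.*

*Proof.* Give the mask token the sum of the lexical vectors of all words, which is the indicator of the pre-terminals. Every parse has exactly one pre-terminal above position $i$, so
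$$\alpha(\mathrm{Root},1,m)=\sum_Ax_i(A)\beta(A,i,i).$$
This quantity is linear in each of $x_1,\dots,x_m$, and $\beta(A,i,i)$ does not involve $x_i$. Hence, for masked $i$, the joint probability of the observed sentence and $w_i=w$ is proportional to $\sum_A\Pr[A\to w]\,\beta(A,i,i)$. ∎

### 3.3 Towards optimal size

Call a model *lexicon-independent* if, for all lexical vectors in $[0,1]^N$ supported on the pre-terminals, every inside probability is a fixed affine function of the final embeddings. Our exact constructions have this property.

**Theorem 3.4.** *For every odd $N\ge3$ there is a PCFG with $N$ non-terminals for which every lexicon-independent model with attention (1) or (2) has at least $(N-1)(L+1)/4$ dimensions and at least $\log_3L$ layers. This holds for any number of heads, and with ReLU feed-forward modules of any size.*

The proof, by counting dimensions and degrees, is in Appendix A.4.

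## 4 Related Works

**Transformers and grammars.** The closest work is Zhao et al. (2023), whose Theorems 3.1 and 3.2 we improve in depth. Jerad et al. (2026) recognize all context-free languages with looped, padded transformers, and need less padding for unambiguous ones. Nandakumar et al. (2026) handle non-recursive grammars, with one head per derivation-tree shape. Zhou et al. (2026) obtain logarithmic depth for PCFGs whose trees are perfectly balanced. We know of no earlier construction for general PCFGs that has linear width and sublinear depth without unrestricted feed-forward modules.

**Parallel parsing.** Our matrix program builds on several classical ideas. Valiant (1975) summed over split points by matrix products. Derivations with a gap underlie the parallel parsers of Ruzzo (1980), Brent and Goldschlager (1984) and Rytter (1985). Our inside identity in (6) is the degree-threshold decomposition of Valiant et al. (1983). Advancing several diagonals of the table at once appears in the sublinear-time algorithms of Larmore and Rytter (1992) and Galil and Park (1994), which aim at small total work. Our contributions are a schedule for both passes that controls memory, and its realization by attention with constant overhead.

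**Attention as a parallel machine.** Sanford et al. (2024) simulate massively parallel computation using unrestricted feed-forward modules. Yehudai et al. (2025) compute matrix powers at linear width. Routing through an edge coloring is a standard method, used for the congested clique by Lenzen (2013). Isolating products by progression-free sets follows Ruzsa and Szemerédi (1978) and Coppersmith and Winograd (1990). Linearizing softmax in order to multiply matrices follows Giannou et al. (2023).

## 5 Conclusion

A transformer with room for the chart of a fixed PCFG, up to a constant factor, can compute that chart in $O(L^{2/3})$ layers with one head, however tall or ambiguous the parses are. More heads and width reduce the depth to $O(\log L)$.

## Limitation

We do not prove that the exponent $2/3$ is optimal: at linear width our depth lower bound is only logarithmic. The gain at that width is asymptotic in $L/N$. It does not help for the treebank grammar of Zhao et al., where $N=1600$ and $L\approx25$.

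The weights depend on $L$, arithmetic is exact, and the softmax weights grow as $\varepsilon\to0$. The results concern what transformers can represent, and make no claim about what training finds.

## References

- J. Baker. 1979. Trainable grammars for speech recognition. *J. Acoust. Soc. Am.* 65.
- F. Behrend. 1946. On sets of integers which contain no three terms in arithmetical progression. *PNAS* 32.
- V. Beneš. 1965. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press.
- R. Brent and L. Goldschlager. 1984. A parallel algorithm for context-free parsing. *Austral. Comput. Sci. Commun.* 6.
- D. Coppersmith and S. Winograd. 1990. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.* 9.
- Z. Galil and K. Park. 1994. Parallel algorithms for dynamic programming recurrences with more than O(1) dependency. *J. Parallel Distrib. Comput.* 21.
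- A. Giannou et al. 2023. Looped transformers as programmable computers. *ICML*.
- S. Jerad, A. Svete, S. Hao, R. Cotterell and W. Merrill. 2026. Context-free recognition with transformers. arXiv:2601.01754.
- D. Kőnig. 1916. Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Math. Ann.* 77.
- L. Larmore and W. Rytter. 1992. Efficient sublinear time parallel algorithms for dynamic programming and context-free recognition. *STACS*.
- C. Lenzen. 2013. Optimal deterministic routing and sorting on the congested clique. *PODC*.
- V. Nandakumar, Q. Qu, P. Thebe, S. Khachariya and T. Liu. 2026. An expressivity analysis of hierarchical modelling in deep transformers via bounded-depth grammars. arXiv:2606.17522.
- I. Ruzsa and E. Szemerédi. 1978. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18.
- W. Ruzzo. 1980. Tree-size bounded alternation. *JCSS* 21.
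- W. Rytter. 1985. On the recognition of context-free languages. *LNCS* 208.
- C. Sanford, D. Hsu and M. Telgarsky. 2024. Transformers, parallel computation, and logarithmic depth. *ICML*.
- L. Valiant. 1975. General context-free recognition in less than cubic time. *JCSS* 10.
- L. Valiant, S. Skyum, S. Berkowitz and C. Rackoff. 1983. Fast parallel computation of polynomials using few processors. *SIAM J. Comput.* 12.
- G. Yehudai et al. 2025. Depth-width tradeoffs for transformers on graph tasks. arXiv:2503.01805.
- H. Zhao, A. Panigrahi, R. Ge and S. Arora. 2023. Do transformers parse while predicting the masked word? *EMNLP*. arXiv:2303.08117.
- Z. Zhou, T. Wang and Z. Yang. 2026. How transformers represent hierarchies: A local-to-global mechanism. arXiv:2612.49786.

# Appendix

## A Missing Proofs in Section 3

### A.1 A matrix program for the chart

**Lemma A.1.** *For every PCFG, every $L$ and every power of two $\Delta\le L$, some matrix program computes the chart from $(x_i,f_i,1-f_i)_{i\le L}$ in $O(L/\Delta+\log\Delta)$ steps with memory $O(NL^2+N^2L\Delta^3+N^3)$.*

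*Proof.*

**Notations.** Define a matrix $T$ indexed by items. For $i\le k<j$, set
$$T[(A,i,j),(B,i,k)]=\sum_C\Pr[A\to BC]\,\alpha(C,k+1,j),$$
$$T[(A,i,j),(C,k+1,j)]=\sum_B\Pr[A\to BC]\,\alpha(B,i,k).$$
All other entries are zero. Thus $T[u,v]$ vanishes unless the span of $v$ is a proper subset of the span of $u$, and it involves only inside probabilities of length $|u|-|v|$. Equation (4) reads $\beta=r+T^\top\beta$.

Let $\delta\le\Delta$ be a power of two and $\ell\ge0$ a multiple of $\delta$. The *band* $I=(\ell,\ell+\delta]$, of width $\delta$, is the set of items with $\ell<|u|\le\ell+\delta$. Subscripts denote restriction to bands. The matrix $T_{I,I}$ is nilpotent, so we may define the *closure*
$$G_I=(\mathrm{Id}-T_{I,I})^{-1}=\sum_{t\ge0}T_{I,I}^t .$$
For a band of width one, $G_I=\mathrm{Id}$.

**Three identities.** Let $I^+$ and $I^-$ be the longer and shorter halves of a band $I$ of width at least two. Since $T_{I^-,I^+}=0$, block inversion gives
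$$G_I=\begin{pmatrix}G_{I^+}&G_{I^+}T_{I^+,I^-}G_{I^-}\\0&G_{I^-}\end{pmatrix}. \tag{5}$$

For an item of $I=(\ell,\ell+\delta]$, let $\rho_I$ be the part of the sum (3) in which both children have length at most $\ell$. Let $\sigma_I$ be the right side of (4) with $\beta$ replaced by zero on all items of length at most $\ell+\delta$. Then
$$\alpha_I=G_I\rho_I\quad(\text{if }\ell\ge\delta),\qquad\qquad\beta_I=G_I^\top\sigma_I. \tag{6}$$

For the first identity, take $u\in I$, so that $2\le|u|\le2\ell$. In each term of (3), at most one child is longer than $\ell$. The terms with no such child sum to $\rho_I(u)$. A child $v$ longer than $\ell$ lies in $I$, and the terms with that child sum to $T[u,v]\alpha(v)$. Every term is counted once, so $\alpha_I=\rho_I+T_{I,I}\alpha_I$.

For the second identity, a parent of an item of $I$ is either in $I$ or longer than $\ell+\delta$. Hence $\beta_I=\sigma_I+T_{I,I}^\top\beta_I$.

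**Storing closures.** Call a matrix on a band of width $\delta$ *nested* if its $(u,v)$ entry vanishes unless the span of $u$ contains that of $v$. Products of nested matrices are nested. So are $G_I$ and all the factors in (5), once extended by zeros to $I$.

Group the items $(A,i,j)$ of the band by $\lceil i/\delta\rceil$. There are at most $2L/\delta$ groups, each with at most $N\delta^2$ items. If the span of $u$ contains that of $v$, their left endpoints differ by at most $|u|-|v|<\delta$. A nested matrix is therefore block bidiagonal, and we store only those blocks.

Each block of a product of two nested matrices is a sum of at most two block products, which is a single product of concatenated blocks. So we can multiply two nested matrices in $O(1)$ steps with memory $O(N^2L\delta^3)$. The same holds for multiplying a nested matrix, or its transpose, by a vector.

**Merging closures.** To evaluate (5) we need $T_{I^+,I^-}$. Each of its non-zero entries has one of the forms
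$$\sum_C\Pr[A\to BC]\,\alpha(C,i,j),\qquad\sum_B\Pr[A\to BC]\,\alpha(B,i,j),$$
for a span $[i,j]$ shorter than the width of $I$. Suppose $\alpha$ is known on these spans. We tabulate both forms by multiplying constant $N^2\times N$ matrices by a matrix with $N$ rows and at most $L\Delta$ columns. This takes memory $O(N^3+N^2L\Delta)$, shared by all simultaneous merges. A merge that produces a closure of width $\delta$ then takes $O(1)$ steps and further memory $O(N^2L\delta^3)$.

**Inside probabilities of one band.** Let $I=(\ell,\ell+\delta]$ with $\ell\ge\delta$. Suppose we know $G_I$, and $\alpha$ on lengths at most $\ell$. Let $\alpha^\le$ equal $\alpha$ on these lengths and zero on all other triples, including triples that are not items. Then
$$\rho_I(A,i,j)=\sum_{B,C}\Pr[A\to BC]\,Z(B,i;C,j),$$
$$Z(B,i;C,j)=\sum_{k=1}^L\alpha^\le(B,i,k)\,\alpha^\le(C,k+1,j).$$

As $i$ runs over $\delta$ consecutive positions, the relevant $j$ lie in an interval of fewer than $2\delta$ positions. The corresponding values of $Z$ are entries of one product of an $N\delta\times L$ matrix and an $L\times2N\delta$ matrix. The $O(L/\delta)$ such products take memory $O(NL^2+N^2L\delta)$ in total.

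We obtain $\rho_I$ by multiplying the $N\times N^2$ matrix of rules by a matrix of $Z$-values with at most $L\delta$ columns. We then apply (6). Altogether this takes $O(1)$ steps, within the memory bound of the lemma.

**Outside probabilities of one band.** The vector $r$ is available from $r(\mathrm{Root},1,j)=f_j(1-f_{j+1})$, where $f_{L+1}=0$. Suppose we know $G_I$, all of $\alpha$, and $\beta$ on lengths above $\ell+\delta$. Let $\beta^>$ equal $\beta$ on those lengths and zero elsewhere, and extend $\alpha$ by zero to non-items. The sums over $k$ in $\sigma_I$ are
$$\sum_{k=1}^L\alpha(C,k,i-1)\,\beta^>(B,k,j),\qquad\sum_{k=1}^L\beta^>(B,i,k)\,\alpha(C,j+1,k).$$
Both have the same shape as $Z$. The preceding procedure therefore gives $\sigma_I$, and then $\beta_I$ by (6), at the same cost.

**The first band.** For $\delta=1,2,4,\dots,\Delta$ we maintain the following invariant: we know $\alpha$ on lengths at most $\delta$, and the closures of all bands of width $\delta$ inside $(0,\Delta]$.

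The invariant holds for $\delta=1$. To pass from $\delta<\Delta$ to $2\delta$, first compute $\alpha$ on the band $(\delta,2\delta]$. All lengths below $2\delta$ are now known, so we can merge the closures in pairs and discard the old ones. These merges need memory $O((\Delta/\delta)N^2L\delta^3)=O(N^2L\Delta^3)$.

After $O(\log\Delta)$ steps we know $\alpha$ on lengths at most $\Delta$. This suffices for every later merge.

**The pipeline.** Write $\Delta=2^s$, and let $I_1,\dots,I_q$ be bands of width $\Delta$. In round $t=1,\dots,q+s$ we do the following simultaneously for all $k\in\{0,\dots,s\}$ with $1\le t-k\le q$: form the closures of all bands of width $2^k$ inside $I_{t-k}$.

For $k=0$ these are identity matrices. For $k>0$ they are merges of closures formed in round $t-1$, which are then discarded. A round takes $O(1)$ steps. Apart from the shared tables, its memory is of order
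$$\sum_{k=0}^s\frac{\Delta}{2^k}\,N^2L\,8^k\le\frac43N^2L\Delta^3 .$$
If $t>s$, round $t$ produces $G_{I_{t-s}}$, and we use it to process the band $I_{t-s}$ before the next round.

Run the pipeline once for $\alpha$, on the non-empty bands $(\Delta,2\Delta],(2\Delta,3\Delta],\dots$ in increasing order. Run it again for $\beta$, on all non-empty bands of width $\Delta$ in decreasing order. In these orders, the probabilities needed for a band are known when it is processed. Each run has $q\le\lceil L/\Delta\rceil$, and carrying the chart costs memory $O(NL^2)$. ∎

### A.2 Proof of Theorem 3.1

A *move* is a copy step that uses no old entry twice. A program is *elementary* if all its copy steps are moves and all the matrices it multiplies are square, with sides that are powers of two.

**Lemma A.2.** *A matrix program with $R$ steps and memory $S$ has an equivalent elementary program with $O(R)$ steps and memory $O(S)$.*

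*Proof.* Given $g\ge1$, choose a power of two $p$ with $g\le p^2<4g$, and let $J$ be the all-ones $p\times p$ matrix. Every entry of $JXJ$ is the sum of the entries of $X$. Filling the unused entries of $X$ with zeros, we can therefore add $g$ numbers, or make $g$ copies of one number, in $O(1)$ elementary steps with memory $O(g)$. Making the required copies of all old entries in parallel implements a copy step.

Now consider a product of a $p\times q$ matrix and a $q\times t$ matrix. Pad with zeros so that $p,q,t$ are powers of two, and cut both factors into square blocks of side $s=\min(p,q,t)$. The $pqt/s^3$ block products occupy $O(pqt/s)=O(\max(pq,qt,pt))$ entries, which is proportional to the size of the factors and their product. Copy the blocks, multiply them, and add the results. All products of a step are treated in parallel. ∎

From now on set $p_t=0$ and $b_t=-Mt$ in (1), for a constant $M\ge1$. Any prescribed function of the position, including a constant, is a linear function of the one-hot vector.

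**Lemma A.3 (Gated head).** *For $c=1,\dots,g$, with $4g\le d$, let $y_{i,c}$ and $z_{j,c}$ be fixed linear functions of $e_i$ and $e_j$ respectively, and suppose $0\le z_{j,c}\le M$. Let each $E_{j,c}$ be a prescribed, possibly empty, interval of positions. Then one head of type (1) has scores*
$$a_{ij}=\sum_{c=1}^g y_{i,c}\,z_{j,c}\,\mathbb 1[i\in E_{j,c}].$$

*Proof.* For integers $\theta,i$ and for $0\le z\le M$,
$$\mathrm{ReLU}(z+M(\theta-i))-\mathrm{ReLU}(M(\theta-i))=z\,\mathbb 1[i\le\theta].$$
Write $E_{j,c}=(\theta',\theta]$, with integers $\theta'\le\theta$ depending on $j$ and $c$. For each $c$ use the four key coordinates
$$z_{j,c}+M(\theta-j),\quad M(\theta-j),\quad z_{j,c}+M(\theta'-j),\quad M(\theta'-j).$$
Pair them with the query coordinates $y_{i,c},-y_{i,c},-y_{i,c},y_{i,c}$, and let all remaining query coordinates be zero. The bias adds $M(j-i)$ to every key coordinate. The four coordinates therefore contribute $y_{i,c}z_{j,c}(\mathbb 1[i\le\theta]-\mathbb 1[i\le\theta'])$. ∎

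**Lemma A.4.** *Let a matrix program have $R\ge1$ steps, memory at most $\kappa L^2$ for an integer $\kappa$, and inputs in a compact set. Place its inputs and its outputs at prescribed positions, with at most $\kappa L$ of each per position. For every $1\le H\le\kappa$, some model with attention (1), $H$ heads, $O(\kappa L)$ dimensions and $O(R\kappa/H)$ layers maps the inputs to the outputs.*

*Proof.* By Lemma A.2 we may assume that the program is elementary, with memory $O(\kappa L^2)$. An initial and a final move take care of the placements.

**Notations.** A *register* is a block of $L$ coordinates. We view it as an $L\times L$ array of *cells*, whose row $i$ is at position $i$. A *bank* consists of $\kappa'$ registers, where $\kappa'$ is a sufficiently large constant multiple of $\kappa$. The embedding holds the one-hot vector and a constant number of banks, one of which holds the state. Let $M$ bound all numbers to be stored in banks. These numbers are non-negative and do not depend on $M$.

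We use two kinds of heads, both supplied by Lemma A.3.

- A *writing head* has as $Ve_j$ the $j$-th unit vector of some register. It adds its score matrix to that register.
- A *local head* has $a_{ij}=\mathbb 1[i=j]$, so it applies an arbitrary linear map at every position. It can clear registers, copy or permute coordinates, and add prescribed constants to cells.

A *stage* is either one local head, or $O(\kappa)$ writing heads none of which reads a register written in that stage. A stage can be spread over $O(\kappa/H)$ layers. It therefore suffices to perform each step in $O(1)$ stages. Banks are cleared before they are reused.

**Moves.** A *send* fills a bank $Y_1,\dots,Y_{\kappa'}$ from a source bank as follows. Each cell $Y_k[i,j]$ receives zero or a prescribed source cell located at position $j$, and no source cell is used twice.

A send takes one stage. For the head that writes $Y_k$, use Lemma A.3 with $y_{i,c}=1$ and with $z_{j,c}$ running over the source cells at $j$. Set $E_{j,c}=\{i\}$ if that cell is prescribed for $Y_k[i,j]$. If it is prescribed for no cell of $Y_k$, set $E_{j,c}=\emptyset$.

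Given a move, form the bipartite multigraph with one edge for each moved entry, joining its old position to its new position. Its maximum degree is at most $\kappa'L$. By Kőnig's theorem (1916), a bipartite multigraph of maximum degree at most $g$ has a proper edge coloring with $g$ colors. Use the pairs $(k,i)$ with $k\le\kappa'$ and $i\le L$ as colors.

Consider an entry of color $(k,i)$ that starts at position $j$ and must reach cell $[j',c]$ of register $k'$. Four sends take it through the cells
$$Y^{(1)}_k[i,j],\qquad Y^{(2)}_k[j',i],\qquad Y^{(3)}_{k'}[c,j'],\qquad Y^{(4)}_{k'}[j',c].$$
No two entries collide in the first two sends, because the coloring is proper at $j$ and at $j'$. None collide in the last two, because their destinations are distinct. A local head then inserts the constants of the move.

**Large products.** Let $n$ be the largest power of two with $n\le L$. For each pair $(X,Y)$ of side $p>n$, cut $X$ and $Y^\top$ into $n\times n$ blocks, and move each block into the corner of its own register.

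Entry $(i,j)$ of a given block of $XY$ is then the inner product of $p$ fixed coordinates at position $i$ with $p$ fixed coordinates at position $j$. Since $p=O(\sqrt\kappa L)$, one gated head with full intervals writes this block. All large products together have $O(\kappa L^2/n^2)=O(\kappa)$ blocks.

**Small products.** Renumber the first $n$ positions, and the first $n$ coordinates of each register, as $0,\dots,n-1$. For a power of two $p$, call the intervals $[ap,(a+1)p)$ with integer $a$ *aligned*. We assign to each pair of side $p\le n$ a square $U\times W$ inside an $n\times n$ *sheet*, where $U$ and $W$ are aligned of length $p$. Squares in the same sheet are disjoint.

Place the squares in order of decreasing side. The free part of the current sheet is always a union of aligned squares of the current side, so every sheet but the last is filled completely. Hence there are $O(\kappa)$ sheets. It remains to treat one sheet with one head and two source registers $y,z$.

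Let $\oplus$ denote bitwise exclusive or. For a pair $(X,Y)$ assigned to $U\times W$, put $\Gamma=U\oplus W$. By alignment, $|\Gamma|=p$, and $\Gamma=i\oplus W=U\oplus j$ for every $i\in U$ and $j\in W$. Index $X$ by $U\times\Gamma$ and $Y$ by $\Gamma\times W$. For $i\in U$, $j\in W$ and $c\in\Gamma$, set
$$y_{i,c}=X[i,c],\qquad z_{j,c}=Y[c,j],\qquad E_{j,c}=U.$$
All other intervals are empty.

These assignments do not conflict. The cell $y_{i,c}$ can be claimed only by the square containing $(i,i\oplus c)$, and $z_{j,c}$ only by the square containing $(j\oplus c,j)$. So one move arranges the factors of all sheets.

Now take $(i,j)\in U\times W$. If $i\in E_{j,c}$, the square that claims $z_{j,c}$ contains $(i,j)$. That square is therefore $U\times W$, and $c\in\Gamma$. Conversely, $c\in\Gamma$ implies $i\in E_{j,c}$. The gated head thus has score
$$a_{ij}=\sum_{c\in\Gamma}X[i,c]\,Y[c,j]=(XY)[i,j].$$

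A product step consequently takes one move, one stage of writing heads, and one move to collect the results. ∎

**Putting everything together.** We may assume $H\le N^2L^2$, since surplus heads can be left idle. Let $\Delta$ be the largest power of two with
$$\Delta\le\min\{L,\ (HL/N^2)^{1/3}\}.$$
We have $\Delta\ge1$ because $H,L\ge N$. Each of $NL^2$, $N^2L\Delta^3$ and $N^3$ is at most $HL^2$. Lemma A.1 therefore gives memory $O(HL^2)$ and $R=O((N^2L^2/H)^{1/3}+\log L)$ steps. Lemma A.4, with $\kappa$ a large constant multiple of $H$, proves the first statement.

For the second statement, take the program for $H=N$ and apply Lemma A.4 with one head. This multiplies the depth $O(N^{1/3}L^{2/3})$ by $O(N)$. ∎

### A.3 Proof of Theorem 3.2

We repeat the proof of Lemma A.4, now using $2^{O(\sqrt{\log L})}$ stages per step. In our application $\kappa=O(N^2L^2)=O(L^4)$.

**Available heads.** With attention (2), one-hot queries and keys give local heads. For registers with entries in $[0,M]$, one writing head can produce any of the following.

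- The transpose of $X$. Use one-hot queries, and the rows of $X$ as keys.
- The entrywise product $\Omega\odot X$ with a prescribed 0/1 mask $\Omega$. Use one-hot keys, and the rows of $X-M(1-\Omega)$ as queries.
- The inner products of chosen cells at $i$ with chosen cells at $j$. These are non-negative, so the ReLU has no effect.

The last kind handles large products as before.

**Moves.** It suffices to implement a send. A send amounts to masking out the unused cells, permuting the cells within each position, and transposing every register. The permutation may depend on the position.

We use the theorem of Beneš (1965): on $2^t$ cells there is a fixed sequence of $2t-1$ perfect matchings such that any permutation can be performed by swapping a suitable subset of the pairs of each matching in turn.

Work on a copy of the source bank, padded with zero cells to a power of two per position. The swaps along one matching have the form $X\leftarrow(1-\Omega)\odot X+\Omega\odot\Pi X$. Here $\Pi$ permutes the coordinates in the same way at every position, and only the mask $\Omega$ depends on the position. This update takes $O(1)$ stages. Hence a move takes $O(\log(\kappa L))=O(\log L)$ stages, and it leaves its source intact.

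**Small products.** Treat the $O(\log L)$ possible sides $p\le n$ one after another, and put $q=n/p$. By Behrend's theorem (1946), there is a set $D\subseteq\{0,\dots,\lceil q/2\rceil-1\}$ of size at least $q\,2^{-O(\sqrt{\log L})}$ in which $z_1+z_2=2z$ forces $z_1=z_2=z$. Both sides of this equation lie in $[0,q)$, so the same holds modulo $q$.

Label up to $q|D|$ pairs as $(X^{a,z},Y^{a,z})$, with $a\in\mathbb Z_q$ and $z\in D$. Form two $n\times n$ matrices $\mathbf X,\mathbf Y$ whose $p\times p$ blocks are indexed by $\mathbb Z_q^2$. Put $X^{a,z}$ in block $(a,a+z)$ of $\mathbf X$, put $Y^{a,z}$ in block $(a+z,a+2z)$ of $\mathbf Y$, and put zeros elsewhere.

A non-zero term in block $(a,a+2z)$ of $\mathbf{XY}$ requires $z_1+z_2\equiv2z$ with $z_1,z_2\in D$. That block therefore equals $X^{a,z}Y^{a,z}$. One head computes $\mathbf{XY}$ from registers holding $\mathbf X$ and $\mathbf Y^\top$.

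There are $O(\kappa q^2)$ pairs of side $p$, so $O(q/|D|)$ batches of $\kappa$ heads suffice. Each batch needs one move to arrange the factors and one to add the wanted blocks to the new state. The total is $O(\log^2L)\,2^{O(\sqrt{\log L})}=2^{O(\sqrt{\log L})}$ stages. This proves the statement for attention (2).

**Softmax attention.** We simulate each layer of the model just built by $O(1)$ layers, increasing the width by a constant factor. A feed-forward module performs a local head exactly, since $y=\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)$.

For a layer of writing heads, let $M'$ strictly exceed the absolute value of every coordinate in the exact computation. For $o\in\{1,2\}$, a feed-forward module makes a copy of the embedding that is zeroed at position $o$, using
$$\mathrm{ReLU}(y-M'\mathbb 1[i=o])-\mathrm{ReLU}(-y-M'\mathbb 1[i=o]).$$

Consider a writing head with scores $\mathrm{ReLU}(s_{ij})$. Take a softmax head that has the same queries scaled by $\eta>0$ and reads its keys from this copy. Its logits are $\eta s_{ij}$ for $j\ne o$, and $0$ for $j=o$. Let $\mathbf u_c$ be the unit vectors of a scratch register. Give position $j\ne o$ the value $(L/\eta)\mathbf u_j$, and position $o$ the value $-(L/\eta)\sum_{c\ne o}\mathbf u_c$. For $c\neq o$, cell $[i,c]$ then receives
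$$\frac L\eta\cdot\frac{e^{\eta s_{ic}}-1}{1+\sum_{j\ne o}e^{\eta s_{ij}}}\ \longrightarrow\ s_{ic}\qquad(\eta\to0).$$
Two layers, with $o=1$ and $o=2$ and separate scratch registers, recover all the $s_{ic}$. A feed-forward module applies the ReLU, adds the result to the target register, and clears the scratch registers and the copies.

The one-hot coordinates remain exact. In the other coordinates, each simulated layer converges to the exact layer uniformly on a compact neighborhood of the exact states, and the exact layers are continuous. By induction over the layers, the final embeddings converge uniformly over all inputs. A sufficiently small $\eta$ gives error at most $\varepsilon$. ∎

### A.4 Proof of Theorem 3.4

Write $N=2k+1$. Take in-terminals $\mathrm{Root},A_1,\dots,A_k$ and pre-terminals $P_1,\dots,P_k$. The rules are $\mathrm{Root}\to A_tA_t$ with probability $1/k$, and $A_t\to P_tA_t$ and $A_t\to P_tP_t$ with probability $1/2$ each. On inputs of length $L$,
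$$\alpha(P_t,i,i)=x_i(P_t),\qquad\alpha(A_t,i,j)=2^{i-j}\prod_{c=i}^jx_c(P_t)\quad(i<j).$$

**Width.** Up to scaling, these are $kL(L+1)/2$ distinct non-constant monomials. Together with the constant function they are linearly independent. They all lie in the span of the constant function and the $Ld$ final coordinates. Hence $d\ge k(L+1)/2$.

**Depth.** Set every $x_c(P_t)$ equal to a variable $\tau\in[0,1]$. Initially each coordinate is affine in $\tau$. Affine maps and ReLUs preserve the class of piecewise polynomials with finitely many pieces, and they do not raise the degree. An attention layer multiplies a key, a query and a value, so it at most triples the degree. After $s$ layers every coordinate has piecewise degree at most $3^s$. Since $\alpha(A_1,1,L)=2^{1-L}\tau^L$, we need $3^s\ge L$. ∎

## B Omitted Details in Section 2.2

Blanks make all $L$ positions available for computation. For a fixed grammar they can be dropped. In this appendix, constants may depend on $N$.

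**Proposition B.1.** *Fix a PCFG. For all $H\ge1$ and $L\ge2$, one model with attention (1), $H$ heads, $O(HL)$ dimensions and $O((L^2/H)^{1/3}+\log L)$ layers computes the chart of every sentence of length $m\le L$ when given only its $m$ positions.*

*Proof.* For each power of two $n\le L$ we build a module, with private coordinates, for the lengths $n\le m<2n$. It runs the program of Lemma A.1 for length bound $2n$ on the first $n$ positions.

Let $H_n=\lceil Hn/L\rceil$, and let $\Delta$ be the largest power of two not exceeding $\min\{n,(H_nn)^{1/3}\}$. The memory is $O(H_nn^2)$. By Lemma A.4 on $n$ positions, the module needs $H_n$ heads, $O(H_nn)$ dimensions and $O((n^2/H_n)^{1/3}+\log2n)$ layers. All modules use the same constant $M$.

**Selecting a module.** An initial head with all scores equal to $1$ sums the one-hot vectors. This makes $\chi_n=\mathbb 1[n\le m<2n]$ a linear function of every embedding.

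For $i\le n$, two gated heads with scores $\chi_n\mathbb 1[j=i]$ and $\chi_n\mathbb 1[j=i+n]$ load the module with a private one-hot vector and with $x_i,f_i,x_{i+n},f_{i+n}$. A missing position contributes zeros, as a blank would. A local head then forms the values $1-f$, taking the constant $1$ from the private one-hot vector.

The private coordinates are now zero at positions beyond $n$, and they are zero everywhere if $\chi_n=0$. The module's queries and values are linear in these coordinates, so such positions neither send nor receive anything. Exactly one module therefore computes the chart, and the others stay zero. Two final heads per module add its results to shared output coordinates at positions $i$ and $i+n$.

**Size.** The modules with $Hn<L$ have one head each. We run them one after another, in total depth $O((L/H)^{2/3})=O((L^2/H)^{1/3})$.

The remaining modules satisfy $H_n\le2Hn/L$, so they have at most $4H$ heads together. We run them side by side and split each layer into four. Each of them has depth $O((nL/H)^{1/3}+\log L)$, which is within the claimed bound. The total width is $O(L+\sum_nH_nn)=O(HL)$. ∎
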